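\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,geometry,float,algorithm,algorithmic}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\sP}{\mathsf P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}

\title{\textbf{The Cost of a Missing Proxy: Sharp Limits for Rank-Based Causal Discovery in Max-Linear Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
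Causal discovery for extremes usually starts from marginal ranks, and proxies for latent common shocks have been proposed to make it more reliable. We determine how much such proxies can help in recursive max-linear models with bounded weights and innovation densities of Pareto order. Suppose that the $k$ highest ranks of each of $p$ variables are observed, with $k\gtrsim\log p$, and that every edge outweighs each competing path by a factor $e^{\Delta}$. If each node has at most $r$ confounders that lack a proxy, with $r$ fixed, then the smallest $\Delta$ at which the graph can be recovered is of exact order
\[
\frac1k\Big(\frac{\log p}{k}\Big)^{1/(r+1)}.
\]
A confounder with a noisy max-linear proxy does not affect this rate, while each confounder without one changes the exponent. The lower bound constructs models with different graphs whose local rank patterns agree up to order $r+1$. It holds with standard Fr\'echet innovations for $r\le1$ and uses oscillating densities for $r\ge2$. The upper bound is attained by following chains of rank inversions.
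\end{abstract}

\noindent\textit{Keywords:} Latent confounding, Minimax separation, Permutation patterns, Proxy variables.

\section{Introduction}

A flood at a gauging station may come from upstream, or it may be caused by a storm that covers the whole basin. Common shocks of this kind make it hard to tell along which edges extremes travel. A natural remedy is to measure the shock, even imperfectly. \citet{LC} take this route in their procedure S3ME, which converts each margin to ranks, keeps the extreme observations, and uses a proxy for the common shock both to screen and to orient edges. In their simulations the proxy removes many false edges. Their consistency theorem assumes a fixed gap in population risk, and their treatment of confounding assumes that the confounding left after adjustment vanishes. A revised version singles out the edges that run parallel to a longer path as the harder ones to recover, and gives guarantees for the model without confounding. This leaves open how weak such an edge may be, and whether a proxy changes what can be learned.

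Earlier work on directed graphs for extremes follows two lines. The \emph{ratio line} uses the observations on their original scale. In the recursive max-linear model of \citet{GK}, minimal observed ratios recover the coefficients exactly \citep{GKL}, and \citet{Routh} extends the idea to other homogeneous mechanisms. These ratios are lost when the margins are standardized. The \emph{rank line} is unaffected by marginal transformations. The causal tail coefficient gives a causal order even under hidden confounding \citep{Gnecco}, and \citet{BK} develop root-$k$ inference for it and for the ancestral graph. Ancestral relations do not, however, separate a direct edge from a path. Confounding has been studied through adjustment for observed covariates \citep{Pasche}, through the representation of networks with hidden nodes \citep{KDK}, and through identification from extreme proxies \citep{BT}. We know of no result that gives its minimax cost for rank data, or the minimax benefit of a proxy.

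We obtain both by studying \emph{overtaking}, which occurs when one observation ranks below another at a cause and above it at an effect. A weak direct edge produces overtaking between near neighbours. Hidden confounders do so too, and $r$ of them can imitate the edge in every local pattern of at most $r+1$ observations. They cannot imitate it in patterns of $r+2$ observations. An edge with gap $\Delta$ creates about $k(k\Delta)^{r+1}$ such patterns in the hardest case, and recovery becomes possible when this number exceeds $\log p$.

There are three results, all for max-linear models with bounded weights and innovation densities of Pareto order, with fixed $r$ and $k\gtrsim\log p$. First, no procedure based on the top $k$ ranks can recover the graph uniformly below the separation $k^{-1}(\log p/k)^{1/(r+1)}$, up to a constant. When $k$ is the full sample size, this limits every rank-based method, including any refinement of S3ME. Second, an explicit procedure attains this separation on general graphs. Third, only confounders without a proxy count towards $r$. For fixed $p$, even with standard Fr\'echet innovations, one noisy proxy improves the optimal rate from $k^{-3/2}$ to $k^{-2}$.

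The lower bound adapts the method of two priors with matching moments \citep{LNS,WY}. Here the moments are replaced by permutation patterns, which multiply under concatenation as the iterated integrals of \citet{Chen} do. The dependence on $r$ resembles the dependence on the number of components in finite mixtures \citep{HK}. Pattern counts have been used to test copulas by \citet{BG}.

Section~\ref{sec:model} introduces the model and explains what overtaking reveals. Section~\ref{sec:method} describes the procedure, Section~\ref{sec:theory} states the bounds, and Section~\ref{sec:conclusion} discusses their scope. The proofs are in the appendices.

\section{Separation via Overtaking}\label{sec:model}

\subsection{Max-Linear SEMs with Confounders and Proxies}

Let $G$ be a directed acyclic graph on $V=\{1,\dots,p\}$. We use the equations from the simulation study of \citet{LC},
\begin{equation}\label{eq:model}
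X_j=\max\Big\{\max_{i\in\pa(j)}c_{ij}X_i,\ \max_{\ell\in\mathrm{conf}(j)}b_{\ell j}U_\ell,\ \epsilon_j\Big\},
\qquad P_\ell=\max(d_\ell U_\ell,\eta_\ell),
\end{equation}
with positive weights. There are finitely many latent confounders $U_\ell$, and each acts on at least one node. A confounder is \emph{proxied} if $P_\ell$ is observed. The \emph{observed variables} are the nodes and the available proxies, and we also write $X_j$ for a proxy when convenient. The \emph{innovations} are the variables $\epsilon_j$, $U_\ell$ and $\eta_\ell$, denoted collectively by $\epsilon_\sigma$. Each observed variable has the form $X_j=\max_\sigma B_{\sigma j}\epsilon_\sigma$. Here $B_{\sigma j}$ is the largest product of weights along a path from $\sigma$ to $j$, with $B_{jj}=1$ and $B_{\sigma j}=0$ if there is no path. Fix $M\ge4$.

\begin{assumption}[Tails]\label{ass:tails}
The innovations are independent, positive and atomless. On $[M,\infty)$, each has a density between $1/(Mx^2)$ and $M/x^2$.
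\end{assumption}

The densities are unknown and may differ between innovations. Any other common tail index reduces to this case, because raising all variables to a positive power preserves both the ranks and the form of \eqref{eq:model}.

\begin{assumption}[Weights]\label{ass:weights}
Every observed variable satisfies $\sum_\sigma B_{\sigma j}\le M$. All edge weights $c_{ij}$ are at least $1/M$, as are the weights $d_\ell$ and $b_{\ell j}$ of proxied confounders.
\end{assumption}

In-degrees are therefore bounded. Out-degrees and the total number of confounders are not. An edge that is no stronger than a competing path has no effect on $X$ \citep{GK}, so the natural measure of signal is the margin by which an edge beats its competitors.

\begin{definition}[Separation]
For $\Delta>0$ and an integer $r\ge0$, let $\cM(r,\Delta)$ be the class of models satisfying Assumptions~\ref{ass:tails} and~\ref{ass:weights} in which each set $\mathrm{conf}(j)$ contains at most $r$ unproxied confounders and
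\[
c_{ij}\ge e^{\Delta}B_{ia}B_{aj}\qquad\text{for every edge $i\to j$ and every $a\in V\setminus\{i,j\}$.}
\]
\end{definition}

The sample consists of $n$ independent rows. For $k\le n$, the \emph{top-$k$ ranks} record, for each observed variable, which rows hold its $k$ largest values and in what order. The statistician knows which columns are proxies, but not which nodes they concern. The \emph{minimax separation} $\Delta^\star_r$ is the infimum of those $\Delta$ for which some function of the top-$k$ ranks equals $G$ with probability at least $9/10$ throughout $\cM(r,\Delta)$.

Our $k$ counts exceedances per margin. The rows that S3ME retains at the corresponding threshold determine the top-$k$ ranks. They also contain ranks of non-extreme coordinates, so it is the case $k=n$ of our lower bound that applies to S3ME.

\subsection{What Ranks Reveal About an Edge}

\begin{definition}[Overtaking]
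Row $t$ \emph{overtakes} row $t'$ from $i$ to $j$ if $X_i^t<X_i^{t'}$ and $X_j^t>X_j^{t'}$.
\end{definition}

Since $X_j\ge B_{ij}X_i$ always holds, overtaking implies
\begin{equation}\label{eq:ratio}
X_j^t/X_i^t>X_j^{t'}/X_i^{t'}\ge B_{ij}.
\end{equation}
Thus ranks can order two ratios without revealing either. For distinct ancestors $i$ and $a$ of $j$, define the gap
\[
g(i,a,j)=\log\frac{B_{ij}}{B_{ia}B_{aj}}\in[0,\infty].
\]
If $i$ is a parent of $j$, then $g(i,a,j)\ge\Delta$ for every $a$. If it is not, then $g(i,a,j)=0$ for some parent $a$ of $j$, namely the last intermediate node on a heaviest path from $i$ to $j$.

When the gap is zero, a row with $X_j=B_{ij}X_i$ also has minimal ratios on both legs, $(i,a)$ and $(a,j)$. By \eqref{eq:ratio} it cannot overtake on either leg. When the gap is positive, it can. The difficulty is to recognize such rows. A row driven by a confounder looks much like a row driven by $\epsilon_i$, but its ratio $X_j/X_i$ may be slightly larger. A proxy allows us to discard that row. Without one, we use the fact that ratios strictly decrease along a chain of overtakings. If only $r+1$ ratios are possible, then a chain of $r+1$ rows must end at the smallest.

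\section{Methodology}\label{sec:method}

\subsection{Screening of Parents and Proxies}

Replace by zero every value that is not among the $k$ largest in its column. The procedure only compares values within a column, so it is a function of the top-$k$ ranks. Form batches $0,1,\dots,r+2$ of $n'=\lfloor n/(r+3)\rfloor$ rows each, and call batch $0$ the \emph{pilot}. Put $L=2M^2$ and $h=\lfloor\kappa k\rfloor$, where $\kappa$ is a small constant. Let $q_j(m)$ be the $m$th largest pilot value of variable $j$.

A node $i\ne j$ belongs to the candidate set $A_j$ if every pilot row with $X_i\ge q_i(h)$ has $X_j\ge q_j(L^3h)$. This rule uses the asymmetry exploited by \citet{Gnecco} and \citet{LC}: an extreme cause forces an extreme effect. The control set $K_i$ consists of $A_i$ together with the proxies $\ell$ for which at least $h/L^2$ pilot rows have both $P_\ell\ge q_\ell(h)$ and $X_i\ge q_i(L^3h)$.

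\subsection{Chain-Based Edge Testing}

Fix distinct $i,a\in A_j$. A row is \emph{admissible} if $X_m\le q_m(L^6h)$ for all $m\in K_i$ and it overtakes no pilot row from $i$ to $j$. The first condition removes extremes at $i$ that come from a parent or a proxied confounder. The second removes most rows whose ratio $X_j/X_i$ is far from minimal.

Let $D_1$ be the set of admissible rows of batch $1$ with $q_i(L^3h)<X_i\le q_i(h)$. For $s=1,\dots,r+1$, define:
\begin{itemize}
\item $D_{s+1}$, the set of admissible rows of batch $s+1$ that some row of $D_s$ overtakes from $i$ to $j$;
\item $N_{s+1}$, the number of rows of batch $s+1$ that some row of $D_s$ overtakes from $i$ to $a$ or from $a$ to $j$.
\end{itemize}
Given a large constant $\Gamma$, the test \emph{finds a gap} at $(i,a,j)$ if
\begin{equation}\label{eq:test}
N_{s+1}>\Gamma\,\big(|D_{s+1}|+\log p\big)\qquad\text{for some }s\le r+1.
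\end{equation}

\subsection{The Complete Procedure}

Algorithm~\ref{alg} combines the two stages. It runs in polynomial time and estimates no weights.

\begin{algorithm}[H]
\caption{Graph recovery from chains of overtakings}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Top-$k$ ranks, bounds $M$ and $r$, constants $\kappa$ and $\Gamma$.
\STATE Compute $A_j$ and $K_j$ from the pilot for every $j\in V$.
\FOR{$j\in V$ and $i\in A_j$}
\STATE Include $i\to j$ in $\hat G$ if \eqref{eq:test} finds a gap at $(i,a,j)$ for every $a\in A_j\setminus\{i\}$.
\ENDFOR
\RETURN $\hat G$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}\label{sec:theory}

Throughout, $M\ge4$ and $r\ge0$ are fixed, $p\ge3$, and
\[
\varrho_r(k,p)=\frac1k\Big(\frac{\log p}{k}\Big)^{1/(r+1)}.
\]

\subsection{A Lower Bound for All Rank-Based Procedures}

\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $c_0,C_0>0$, depending only on $r$, with the following property. If $C_0\log p\le k\le n$ and $\Delta\le c_0\varrho_r(k,p)$, then every estimator $\hat G$ based on the top-$k$ ranks satisfies
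\[
\sup_{\cM(r,\Delta)}\PP(\hat G\ne G)\ge\frac15.
\]
The supremum may be restricted to innovations whose distribution functions equal the standard Fr\'echet one at all sufficiently large arguments. For $r\le1$, it may be restricted to standard Fr\'echet innovations.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The hard models are disjoint unions of chains $1\to2\to3$, each with or without the edge $1\to3$. The bound therefore holds even if all ancestral relations and a candidate skeleton of degree two are given in advance.

\subsection{A Matching Recovery Guarantee}

\begin{theorem}[Upper bound]\label{thm:upper}
There are constants $\kappa,\Gamma,C_0>0$, depending only on $M$ and $r$, with the following property. If $C_0\log p\le k\le n$ and $\Delta\ge C_0\varrho_r(k,p)$, then the output of Algorithm~\ref{alg} satisfies
\[
\sup_{\cM(r,\Delta)}\PP(\hat G\ne G)\le p^{-3}.
\]
\end{theorem}

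The proof is in Appendix~\ref{app:upper}. It needs neither $k/n\to0$ nor a second-order condition on the tails.

\subsection{The Value of a Proxy}

\begin{corollary}[Minimax separation]\label{cor}
For $C_0\log p\le k\le n$, we have $\Delta^\star_r\asymp\varrho_r(k,p)$, with all constants depending only on $M$ and $r$. For $r\le1$, the same holds when the innovations are known to be standard Fr\'echet.
\end{corollary}

For fixed $p$ the rates are $k^{-2},k^{-3/2},k^{-4/3},\dots$. In the hard models every confounder weight is at least $1/\max(4,2r)$. If $M\ge2r$, then supplying proxies with $d_\ell=1$ and standard Fr\'echet noise moves these same models into $\cM(0,\Delta)$, where Theorem~\ref{thm:upper} gives the fastest rate. Such a proxy raises a false alarm in half of its own extremes. It is effective because it never misses a large shock.

A proxy computed from the ranks of the nodes cannot have this effect. An example is the count of simultaneous exceedances that \citet{LC} use for the Danube data. It is a function of the data, so Theorem~\ref{thm:lower} still applies with the original $r$.

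\section{Conclusion}\label{sec:conclusion}

In max-linear networks satisfying Assumptions~\ref{ass:tails} and~\ref{ass:weights}, the exponent of rank-based graph recovery is determined by the number of unproxied confounders per node. This cost comes from the use of ranks. On the original scale, the smallest observed ratio $X_j/X_i$ equals $B_{ij}$ as soon as one row is driven at both nodes by $\epsilon_i$, whatever the confounders do.

The results have three limitations. The upper bound relies on the exact equations \eqref{eq:model} and does not cover measurement error at the nodes. The procedure needs bounds on $M$ and $r$, and its constants are chosen for the proof and not for practice. Finally, for $r\ge2$ the lower bound uses densities that oscillate on a scale depending on $k$. The optimal exponent for two or more unproxied confounders with exactly Fr\'echet innovations remains open.

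\appendix

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{app:lower}

Put $m=r+1$. Constants $c,C$ in this appendix depend only on $r$.

\subsection{Patterns}

A \emph{point} $\omega$ has a position $y\in\mathbb R$, a colour in $\{1,2,3\}$ and a shift $g\in[0,1]$. We order a finite list of points twice, first by $y$ and then by $y+g$. In both orders, ties are broken by shift, then by colour, then by place in the list. A list is \emph{tie-free} if neither order has ties. The \emph{pattern} $[\omega_1,\dots,\omega_N]$ records the colours in the first order and the permutation that leads to the second. It is a symmetric function of the points. We multiply patterns by concatenation, with the empty pattern as unit, and extend this product to real linear combinations.

For a finite measure $\mu$ on points, with total mass $|\mu|$, define a polynomial in $\tau$ modulo $\tau^{m+1}$ by
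\begin{equation}\label{eq:P}
\sP(\mu)=e^{-\tau|\mu|}\sum_{N\ge0}\frac{\tau^N}{N!}\int[\omega_1,\dots,\omega_N]\,d\mu^{\otimes N}
=\sum_{N=0}^m\frac{\tau^N}{N!}\int K\,d\mu^{\otimes N},
\end{equation}
where $K(\omega_1,\dots,\omega_N)=\sum_{I\subseteq\{1,\dots,N\}}(-1)^{N-|I|}[\omega_I]$. This is the Taylor polynomial of the law of the pattern of a Poisson process with intensity $\tau\mu$. We use three facts.
\begin{enumerate}
\item[(F1)] The constant term of $\sP(\mu)$ is $1$. Hence $\sP(\mu)$ has an inverse, which is a polynomial in $\sP(\mu)$.
\item[(F2)] If $\mu$ lies more than distance $1$ to the left of $\mu'$, then $\sP(\mu+\mu')=\sP(\mu)\sP(\mu')$.
\item[(F3)] Every symmetric kernel $k_N$ satisfies the polarization identity
\[
N!\,k_N(\omega_1,\dots,\omega_N)=\sum_{I}(-1)^{N-|I|}\int k_N\,d\Big(\sum_{i\in I}\delta_{\omega_i}\Big)^{\otimes N}.
\]
\end{enumerate}

\begin{lemma}[Gluing]\label{lem:glue}
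Suppose that $\nu$ lives on an interval of length $m+2$, with $\mu$ to the left and $\mu'$ to the right of this interval. Then
\[
\sP(\mu+\nu+\mu')=\sP(\mu+\nu)\,\sP(\nu)^{-1}\,\sP(\nu+\mu').
\]
\end{lemma}

\begin{proof}
On each side, the coefficient of $\tau^N$ is the integral of a fixed bounded symmetric kernel against $(\mu+\nu+\mu')^{\otimes N}$. By (F3), it suffices to treat measures with at most $m$ atoms. The interval then contains a gap of length greater than $1$, which splits $\nu$ into $\nu_1+\nu_2$. By (F2), the right side is
\[
\sP(\mu+\nu_1)\sP(\nu_2)\,\{\sP(\nu_1)\sP(\nu_2)\}^{-1}\,\sP(\nu_1)\sP(\nu_2+\mu')
=\sP(\mu+\nu_1)\sP(\nu_2+\mu'),
\]
which is the left side.
\end{proof}

The next lemma links the order $m$ to the number of confounders. Put $g_0=0$ and $g_\ell=(2m)^{\ell-r}$ for $1\le\ell\le r$, and let $0<\gamma\le(2m)^{-r}$. A point is \emph{null} if it has colour $1$ and a shift in $\{g_0,\dots,g_r\}$, or another colour and shift $0$. A point is \emph{allowed} if it is null, or has colour $1$ and shift $\gamma$.

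\begin{lemma}[Imitation]\label{lem:imitate}
For every tie-free list of at most $m$ allowed points, there is a tie-free list of null points with the same colours and the same two orders.
\end{lemma}

\begin{proof}
Let $s_0<\dots<s_q$ be the distinct shifts in the list, so that $q\le r$. Replace $s_j$ by $g_j$. Points of colours $2$ and $3$ keep the shift $0$, so all points become null. It remains to choose new positions.

The two orders form a system of inequalities $y_u-y_{u'}<e$, where $e$ is zero or a difference of two shifts. Such a system is solvable exactly when the constants have a positive sum along every simple cycle. Each such sum is $\sum_jn_js_j$ with integers $n_j$ satisfying $\sum_jn_j=0$ and $\sum_j|n_j|\le2m$. Since $s_{j+1}\ge2ms_j$, the sum has the sign of the last nonzero $n_j$. The same is true of $\sum_jn_jg_j$. The system therefore remains solvable.
\end{proof}

\subsection{Matching Two Priors}

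For each hypothesis $\theta\in\{0,1\}$, consider $r+3$ \emph{types} of points. Type $\ell\in\{0,\dots,r\}$ has colour $1$, shift $g_\ell^\theta$ and weight $w_\ell^\theta>0$. The other two types have colours $2$ and $3$, shift $0$ and weight $1$. We require
\[
\textstyle\sum_\ell w_\ell^\theta=1,\qquad w_0^\theta\ge1/3,\qquad g_0^\theta=\min_\ell g_\ell^\theta,\qquad g_0^0=0<g_0^1.
\]
Let $T\ge2(m+2)$. A \emph{profile} assigns to each type a measurable function $[0,T)\to[1,5/4]$ that equals $1$ within distance $m+2$ of both ends. It defines a measure on points in which the position density of each type is its weight times its function. Let $\lambda_-$ give the types of $\theta=1$ constant densities, equal to their weights, on $[-m-2,0)$. Define $\lambda_+$ in the same way from the types of $\theta=0$ on $[T,T+m+2)$. Put $W=[-m-2,T+m+2)$.

\begin{lemma}[Matching]\label{lem:match}
One can choose the types, $T$, and two random profiles with finitely many values, so that the resulting random measures $\mu^0$ and $\mu^1$ satisfy
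\begin{equation}\label{eq:match}
\EE\,\sP(\lambda_-+\mu^0+\lambda_+)=\EE\,\sP(\lambda_-+\mu^1+\lambda_+).
\end{equation}
For $r\le1$, both profiles can be identically $1$.
\end{lemma}

\begin{proof}
With constant profiles, every colour has density $1$ on $W$ under both hypotheses. This proves \eqref{eq:match} for $r=0$, with $g_0^1=1$. For $r=1$, take
\[
w^0=(\tfrac13,\tfrac23),\quad g^0=(0,\tfrac34),\qquad w^1=(\tfrac23,\tfrac13),\quad g^1=(\tfrac14,1).
\]
Only the masses of inverted pairs remain to be compared. The two measures differ by moving the boundary between the hypotheses from $0$ to $T$, so it suffices to compare these masses per unit length. Let $g,g'$ be independent shifts of colour $1$. The mass is $\EE g$ for an inversion of colour $1$ with either other colour, and $\EE(g-g')_+$ within colour $1$. These equal $1/2$ and $1/6$ under both hypotheses.

Now let $r\ge2$. Under both hypotheses take $w_0=1/3$, and $w_\ell=2/(3r)$ with shift $g_\ell$ for $\ell\ge1$. Put $g_0^1=\gamma$. Let $\cV$ be the linear span of the elements $\sP(\mu)$, where $\mu$ ranges over compactly supported measures on null points with bounded densities. This space is finite-dimensional and does not depend on $\gamma$. By (F2) it is an algebra, and by (F1) it contains each $\sP(\mu)^{-1}$.

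\emph{The space $\cV$ contains $\sP(\mu)$ for every finite $\mu$ on allowed points that has densities.} Scaling a null measure shows that each homogeneous part of its polynomial lies in $\cV$. For a tie-free null list, spreading the atoms of $\sum_{i\in I}\delta_{\omega_i}$ over sufficiently short intervals leaves $\sP$ unchanged. Hence (F3) gives $\tau^NK(\omega_1,\dots,\omega_N)\in\cV$ for $N\le m$. Lemma~\ref{lem:imitate} extends this to tie-free allowed lists. Almost every list is tie-free, so the claim follows from \eqref{eq:P}.

\emph{Profiles provide a basis of $\cV$.} Choose null measures $\nu_1,\dots,\nu_D$ as above whose polynomials form a basis. Translate them, and choose $T$, so that all lie in $[m+4,T-m-4]$. Let $\lambda$ give the types of $\theta=0$ densities equal to their weights on $W$, and let $\lambda^\circ$ be its restriction to $[m+2,T-m-2)$. The map
\[
(t_0,\dots,t_D)\longmapsto\sP\Big(\lambda+t_0\lambda^\circ+\sum_{i=1}^Dt_i\nu_i\Big)
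\]
is polynomial. When $t_0=-1$, $t_i=1$ and the other coordinates vanish, (F2) shows that its value is $\sP(\nu_i)$ multiplied on each side by a fixed invertible element of $\cV$. These values span $\cV$. A polynomial map has the same linear span on every nonempty open set. Taking small positive coordinates, we obtain profiles $f_1,\dots,f_D$ for which the values $e_1,\dots,e_D$ of the map form a basis of $\cV$.

\emph{Choice of the priors.} Let $e_i^\theta(\gamma)$ be the value of $\sP(\lambda_-+\mu^\theta+\lambda_+)$ at the profile $f_i$. It lies in $\cV$, and it tends to $e_i$ as $\gamma\to0$ by dominated convergence. For small $\gamma$, the elements $e_i^1(\gamma)$ therefore form a basis, and
\[
\frac1D\sum_ie_i^0(\gamma)=\sum_i\pi_i\,e_i^1(\gamma)
\]
with every $\pi_i$ close to $1/D$, hence positive. Comparing constant terms gives $\sum_i\pi_i=1$. Use the uniform prior for $\theta=0$ and the prior $(\pi_i)$ for $\theta=1$.
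\end{proof}

We fix these objects from now on. A Poisson process with a random intensity is understood conditionally on that intensity.

\begin{lemma}[Local replacement]\label{lem:replace}
Let $0<t\le\bar\tau\le1$. Let $\rho$ be a finite measure on points outside $W$ with position density at most $4\bar\tau$. Consider the Poisson processes with intensities $\rho+t(\lambda_-+\mu^\theta+\lambda_+)$ for $\theta=0,1$. The laws of their patterns are within total variation distance $Ct\bar\tau^m$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:glue} once with $\nu=\lambda_-$ and once with $\nu=\lambda_+$. It shows that adding a fixed measure outside $W$ multiplies both sides of \eqref{eq:match} by the same deterministic left and right factors. Thus \eqref{eq:match} remains true after any such addition.

Condition on the points outside $W$. Let $\omega_1,\dots,\omega_q$ be those linked to $W$ by successive gaps of length at most $1$. The other points only contribute fixed left and right factors to the pattern. Let $F^\theta(t)$ be the conditional law of the pattern formed by $\omega_1,\dots,\omega_q$ and the points in $W$. It is a power series in $t$ whose $N$th coefficient has $\ell_1$ norm at most $C^N/N!$.

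Add $\sum_iu_i\delta_{\omega_i}$ to the measures in \eqref{eq:match}, multiply by $\exp(\tau\sum_iu_i)$, and take the coefficient of $u_1\cdots u_q$. This gives $\tau^qF^0(\tau)=\tau^qF^1(\tau)$ modulo $\tau^{m+1}$. Since also $F^0(0)=F^1(0)$,
\[
\|F^0(t)-F^1(t)\|_1\le Ct\,\bar\tau^{(m-q)_+}.
\]
If $q\ge j$, then at least $j$ outside points lie within distance $j$ of $W$. This has probability at most $(8j\bar\tau)^j/j!\le(8e\bar\tau)^j$. Averaging over the outside points proves the lemma.
\end{proof}

\subsection{From Patterns to Graphs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $J=\max\{1,\lfloor\frac12\log_2p\rfloor\}$, so that $J\le k$. For a small constant $c_1$, define $\bar\tau$ and $\delta$ by
\[
\bar\tau=20k\delta=c_1(J/k)^{1/m}.
\]

\paragraph{Step 1: models on three nodes.}
Let $\xi$ have the Gumbel density $\phi(z)=\exp(-z-e^{-z})$, and note that $\phi(z)\le\PP(\xi>z)$. If $3k<n$, choose $z_0$ with $\PP(\xi>z_0)=3k/n$. Otherwise choose it so that $2n\PP(\xi\le z_0+\delta)\le e^{-k}$. In both cases $\PP(\xi>z_0)\le3k/n$. Choose $z_1\in z_0+\delta T\mathbb N$ so large that $3n\PP(\xi\ge z_1)\le e^{-k}$ and
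\[
\pi:=\PP(z_0\le\xi<z_1)\ge\tfrac12\PP(\xi>z_0).
\]
In the coordinate $y=(z-z_0)/\delta$, the interval $[z_0,z_1)$ consists of \emph{zones} of length $T$. Fix $\theta$ and suppress it in the notation. Draw independent profiles for the zones from the prior of Lemma~\ref{lem:match}. Together they give each type a function $f$ on $[z_0,z_1)$.

Given the profiles, define three independent variables $\xi_1,\xi_2,\xi_3$, one per colour, where $\xi_1$ also carries a type $\ell\in\{0,\dots,r\}$. A type of weight $w$ has density $w\phi$ outside $[z_0,z_1)$. Inside, its density is $wf\phi$ times a constant, one for each colour, chosen so that the interval has probability $\pi$. Every density is within a factor $5/4$ of $w\phi$.

Let $\phi_\ell$ be the density of type $\ell$, and let $F$ be the distribution function of $\xi_1$. We realize $\xi_1$ and its type as the maximum and the maximizing index of independent variables $Z_0,\dots,Z_r$ with
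\[
\PP(Z_\ell\le z)=\exp\Big(-\int_z^\infty\phi_\ell/F\Big).
\]
Indeed, these distribution functions have product $F$, and $Z_\ell$ is the maximum with density $(\phi_\ell/F)F=\phi_\ell$. Put $\epsilon_1=e^{Z_0}/w_0$, $U_\ell=e^{Z_\ell}/w_\ell$, $\epsilon_2=e^{\xi_2}$ and $\epsilon_3=e^{\xi_3}$. For each of these innovations, the ratio of density to distribution function lies between $1/(2x^2)$ and $2/x^2$. Assumption~\ref{ass:tails} thus holds with $M=4$. Each distribution function equals $e^{-1/x}$ for large $x$, and for all $x$ if the profiles are constant. Define
\begin{align*}
X_1&=\max\Big\{\epsilon_1,\ \max_{\ell\ge1}(w_\ell/w_0)U_\ell\Big\},\qquad X_2=\max\{w_0X_1,\epsilon_2\},\\
X_3&=\max\Big\{X_2,\ w_0e^{\delta g^\theta_0}X_1,\ \max_{\ell\ge1}w_\ell e^{\delta g^\theta_\ell}U_\ell,\ \epsilon_3\Big\}.
\end{align*}
For $\theta=0$, the term in $X_1$ is dominated by $X_2$, and we omit the edge $1\to3$. For $\theta=1$, this edge has gap $\delta g_0^1$. The sums $\sum_\sigma B_{\sigma j}$ are at most $4$, and the edge weights are at least $1/3$. All these models therefore lie in $\cM(r,\delta g_0^1)$, where $\delta g_0^1\ge c_0\varrho_r(k,p)$ for a suitable $c_0$.

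Define the \emph{actual shift} $\tilde g\in[0,1]$ by $\max_\ell(Z_\ell+\delta g^\theta_\ell)=\xi_1+\delta\tilde g$. Then
\begin{equation}\label{eq:columns}
\log(w_0X_1)=\xi_1,\qquad\log X_2=\xi_1\vee\xi_2,\qquad\log X_3=(\xi_1+\delta\tilde g)\vee\xi_2\vee\xi_3.
\end{equation}

\paragraph{Step 2: reduction to a Poisson pattern.}
Given the profiles, let $\Pi^\theta$ be a Poisson process on $[z_0,z_1)$ in which each type has intensity $(10k/\pi)wf\phi$. Give each point of colour $1$ an independent shift, drawn from the law of $\tilde g$ given its position and type. Patterns are computed in the coordinate $y$.

The top-$k$ ranks can be simulated from the pattern of $\Pi^\theta$ alone. For each colour, draw an independent $\mathrm{Bin}(n,\pi)$ count. Select that many points of the colour uniformly, and assign them to distinct uniformly chosen rows. Treat all missing values as $-\infty$, and read the ranks from \eqref{eq:columns}, using the first order for columns $1$ and $2$ and the second order for column $3$.

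This simulation can be coupled to agree with a true sample whenever three conditions hold:
\begin{itemize}
\item there are enough Poisson points of each colour;
\item no value of $\xi_1,\xi_2,\xi_3$ in the sample reaches $z_1$;
\item at least $k$ rows have $\xi_1>z_0+\delta$.
\end{itemize}
The last condition ensures that values below $z_0$, even after shifting, do not affect the top $k$ of any column. The binomial means are at most $3k$ and the Poisson means are at least $10k$. If $3k<n$, then $\PP(\xi_1>z_0+\delta)\ge(1-5\delta/4)3k/n\ge2k/n$. Chernoff bounds and the choice of $z_0,z_1$ show that the simulation fails with probability at most $10e^{-k/4}$.

\paragraph{Step 3: coupling the patterns.}
In the coordinate $y$, a type has intensity $\psi wf$, where $\psi(y)=(10k\delta/\pi)\phi(z_0+\delta y)$. The function $\psi$ is unimodal, is at most $\bar\tau$, and has integral $10k$. Group consecutive zones into at most $J$ segments, each with $\int\psi\le10k/J+T\bar\tau$. Different segments are independent.

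Fix a segment. Given $\xi_1=z$ and its type, the actual shift can differ from the shift of the type only if another $Z_\ell$ exceeds $z-\delta$. This has probability at most $4\delta e^{-z}$. Since $\EE(e^{-\xi}\mid\xi>z_0)\le1$, replacing all actual shifts by the shifts of the types changes the process with probability at most $C\bar\tau$. Next extend the segment by length $m+2$ on each side, with $\psi$ continued by constants and $f=1$. Use the types of $\theta=1$ on the left and those of $\theta=0$ on the right. This also costs at most $C\bar\tau$.

Now switch the zones from $\theta=0$ to $\theta=1$ one at a time, from left to right. When switching a zone, condition on the other profiles. On the copy of $W$ around the zone, replace $\psi$ by its mean $t$ over the zone, both before and after the switch. This costs at most $C$ times the variation of $\psi$ on that copy, and these costs sum to at most $C\bar\tau$. By Lemma~\ref{lem:replace}, the switch itself costs at most $Ct\bar\tau^m$. The two laws of the segment's pattern are thus within total variation distance
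\[
C\big(\bar\tau+\bar\tau^mk/J\big)\le Cc_1.
\]
The probability of a point within distance $1$ of an end of the segment is also at most $Cc_1$. For small $c_1$ we can therefore couple the two processes on the segment so that, with probability at least $1/2$, the patterns agree and neither process has such a point. If this occurs in every segment, the complete patterns agree. Independent couplings achieve this with probability at least $2^{-J}$.

By Step 2, the two laws of the top-$k$ ranks, averaged over profiles, have total variation distance at most $1-2^{-J}+20e^{-k/4}$. For large $C_0$ this is at most $1-0.9\cdot2^{-J}$.

\paragraph{Step 4: many triples.}
Take $\lfloor p/3\rfloor$ independent triples, each with its own confounders, profiles and uniformly random $\theta$. Leave any remaining nodes isolated, with standard Fr\'echet innovations. The posterior factorizes over the triples, so every estimator recovers $G$ with probability at most
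\[
\big(1-0.45\cdot2^{-J}\big)^{\lfloor p/3\rfloor}.
\]
For $p<16$ we have $J=1$, and this is at most $0.775$. For $p\ge16$ it is at most $\exp(-0.45\sqrt p/4)<4/5$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} (Upper Bound)}\label{app:upper}

\begin{proof}
Put $v=n'/h$, $\beta=L^{-7}$ and $w=v/L^{12}$. Constants $c,C$ depend only on $M$ and $r$, and not on $\kappa$ or $C_0$. We choose $\kappa$ small, which makes $v$ larger than any required constant, and then choose $C_0$ large. An event is \emph{likely} if it fails with probability at most $p^{-C_1}$. The constant $C_1$ is fixed so that the $O(p^2)$ likely events below hold together with probability at least $1-p^{-3}$. By Chernoff's bound, a binomial variable with mean $\lambda$ is likely to lie in
\begin{equation}\label{eq:chernoff}
[\lambda/2-C\log p,\ 2\lambda+C\log p].
\end{equation}

For an observed variable $j$, write $W_j^{\sigma}=\max_{\sigma'\ne\sigma}B_{\sigma'j}\epsilon_{\sigma'}$, which is independent of $\epsilon_\sigma$. For $x\ge M^2$, the density of $B_{\sigma j}\epsilon_\sigma$ is at most $MB_{\sigma j}/x^2$. Hence $X_j$ has density at most $M^2/x^2$ there, and
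\begin{equation}\label{eq:tail}
1/(Mx)\le\PP(X_j>x)\le M^2/x.
\end{equation}
By Assumption~\ref{ass:weights}, there are at most $M^2p$ proxies.

\paragraph{Step 1: thresholds and censoring.}
We analyse the procedure on uncensored values and check that censoring does no harm. By \eqref{eq:tail}, it is likely that
\begin{equation}\label{eq:quantiles}
\frac v{L^7}<q_j(L^6h)\le\frac v{L^5},\qquad\frac v{L^4}<q_j(L^3h)\le\frac v{L^2},\qquad\frac vL<q_j(h)\le Lv.
\end{equation}
The expected number of values above $w$ in a column is at most $Ch\le k/2$. It is therefore likely that no value above $w$ is censored. Censoring then preserves every comparison whose larger value exceeds $w$, and it never creates an overtaking. The sets $A_j$, $K_j$ and $D_s$ depend only on such comparisons, as the bounds in Step 3 confirm. Censoring may reduce $N_s$, but our lower bound for $N_s$ will count only preserved comparisons.

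\paragraph{Step 2: screening.}
If $i\in\pa(j)$ and $X_i\ge q_i(h)$, then $X_j>v/(LM)\ge q_j(L^3h)$. So $i\in A_j$. If $B_{ij}<\beta$, a pilot row with $\epsilon_i\in(Lv,2Lv)$ and $W_j^i\le w$ has $X_j\le v/L^4$ and excludes $i$ from $A_j$. Each row has this form with probability at least $c/v=ch/n'$, so such a row is likely to exist.

Let $\ell$ be proxied. If $\ell\in\mathrm{conf}(i)$, every pilot row with $d_\ell U_\ell>Lv$ has $X_i>2v$ and is counted in the definition of $K_i$. The expected number of these rows is at least $2h/L^2$. If instead $B_{\ell i}<\beta$, a counted row has either $\beta U_\ell>v/L^4$, or both $P_\ell>v/L$ and $W_i^\ell>v/L^4$. By independence, this has probability at most
\[
M\beta L^4/v+C/v^2\le1/(2L^2v).
\]
Chernoff bounds now show that the following is likely. Each $A_j$ contains $\pa(j)$. Each $K_j$ contains the proxies of all proxied confounders in $\mathrm{conf}(j)$. Each $K_j$ is contained in the deterministic set $\bar K_j$ of nodes $i\ne j$ with $B_{ij}\ge\beta$ and proxies $\ell$ with $B_{\ell j}\ge\beta$. Note that $|\bar K_j|\le M/\beta$.

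Fix distinct nodes $i,a\in\bar K_j$ and write $g=g(i,a,j)$. By Section~\ref{sec:model}, it remains to show that the test is likely to find no gap if $g=0$, and to find one if $g\ge\Delta$.

\paragraph{Step 3: clean rows.}
Describe a row by
\[
x=X_i,\qquad y=B_{aj}X_a/B_{ij},\qquad z=X_j/B_{ij}.
\]
Then $x\le z$ and $e^{-g}x\le y\le z$. On $H=[v/(2L^4),4Lv]$, each coordinate has density at most $C/v^2$. A coordinate that is at least $v/(2L^4)$ corresponds to an original value above $w$.

A row is \emph{$i$-clean with mark $u\in H$} if $\epsilon_i=u$ and $W_m^i\le w$ for all $m\in\{i,a,j\}\cup\bar K_i$. Such a row has
\[
x=z=u,\qquad y\le\max\{e^{-g}u,\ v/(8L^4)\}.
\]
It is admissible, because $B_{im}=0$ for $m\in\bar K_i$ and because \eqref{eq:ratio} prevents it from overtaking from $i$ to $j$. A row is \emph{$a$-clean with mark $u\in H$} if $B_{aj}\epsilon_a/B_{ij}=u$ and $W_a^a,W_j^a\le w$. It has $y=z=u$. For large $v$, the conditions on the $W$'s hold with probability at least $1/2$, independently of the mark. So both kinds of marks have density at least $c/v^2$ on $H$.

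The pilot is likely to contain an $i$-clean row with mark in $(Lv,2Lv)$. No row of $D_1$ overtakes it, so every $t\in D_1$ has $[x^t,z^t]\subset(v/L^4,2Lv)$. If $t$ overtakes $t'$ from $i$ to $j$, then
\begin{equation}\label{eq:nested}
[x^{t'},z^{t'}]\subset(x^t,z^t).
\end{equation}
The same bounds therefore hold in every $D_s$. For a set $Q$ of rows, put $\Omega(Q)=\bigcup_{t\in Q}(x^t,z^t)$, and let $|\Omega(Q)|$ be its length. Given batches $0,\dots,s$, both $|D_{s+1}|$ and the uncensored $N_{s+1}$ are binomial.

\paragraph{Step 4: the case $g=0$.}
Now $x\le y\le z$ in every row. If $t\in D_s$ overtakes $t'$ from $i$ to $a$, then $x^t<x^{t'}\le y^{t'}<y^t\le z^t$. If it does so from $a$ to $j$, then $x^t\le y^t<y^{t'}\le z^{t'}<z^t$. In both cases $y^{t'}\in\Omega(D_s)$. Hence $N_{s+1}$ has conditional mean at most $Cn'|\Omega(D_s)|/v^2$.

Every $i$-clean row of batch $s+1$ with mark in $\Omega(D_s)$ belongs to $D_{s+1}$. Hence $|D_{s+1}|$ has conditional mean at least $cn'|\Omega(D_s)|/v^2$. By \eqref{eq:chernoff}, the test is likely to find no gap once $\Gamma=\Gamma(M,r)$ is large. We fix such a $\Gamma$.

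\paragraph{Step 5: an undetected gap forces many long chains.}
Let $g\ge\Delta$, and put $\Delta'=\min(\Delta,1/h)$. Divide the line into cells of length $v/h$. Let $S_s$ be the number of cells that contain $x^t$ for some $t\in D_s$, and let $\lambda_s$ be the conditional mean of $|D_s|$.

A row has $x\in H$ in a given cell with probability at most $C_2/n'$. Reveal batch $s$ row by row. While fewer than $\lambda_s/(2C_2)$ cells are occupied, the next row occupies a new cell with probability at least $\lambda_s/(2n')$. Comparison with a binomial variable and \eqref{eq:chernoff} make it likely that
\begin{equation}\label{eq:spread}
S_s\ge c|D_s|-C\log p.
\end{equation}
The $i$-clean rows of batch $1$ with marks in $(v/L^2,v/L)$ lie in $D_1$. So it is likely that $S_1\ge ch-C\log p$.

Each $t\in D_s$ falls under one of two cases.
\begin{itemize}
\item If $y^t\le e^{-\Delta'/2}x^t$, then $t$ overtakes from $a$ to $j$ every $a$-clean row with mark in $(e^{-\Delta'/2}x^t,x^t)$.
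\item If $y^t>e^{-\Delta'/2}x^t$, then $t$ overtakes from $i$ to $a$ every $i$-clean row with mark in $(x^t,e^{\Delta'/2}x^t)$. Indeed, $g\ge\Delta'$ gives $y\le e^{-\Delta'/2}x^t$ for such a row.
\end{itemize}
Censoring preserves all these comparisons. The intervals of marks lie in $H$ and have lengths between $c\Delta'v$ and $Cv/h$. If we choose one $t$ in each occupied cell, no point belongs to more than $C$ of the corresponding intervals. For one of the two cases, their union thus has length at least $c\Delta'vS_s$. By \eqref{eq:chernoff}, it is likely that
\[
N_{s+1}\ge ch\Delta'S_s-C\log p.
\]
Suppose that the test finds no gap. Then \eqref{eq:test} and \eqref{eq:spread} give $S_{s+1}\ge ch\Delta'S_s-C\log p$ for every $s\le r+1$. Since $h\Delta'\le1$, iteration yields
\begin{equation}\label{eq:many}
S_{r+2}\ge c\min\{h,\ h^{r+2}\Delta^{r+1}\}-C\log p.
\end{equation}

\paragraph{Step 6: long chains are rare.}
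Consider a row in some $D_s$. It has $X_i>v/L^4$ and $X_m\le v/L^5$ for all $m\in K_i$. The parents and the proxied confounders of $i$ thus contribute at most $M^2v/L^5<X_i$ to equation \eqref{eq:model} for $X_i$. So $X_i=B_{\sigma i}\epsilon_\sigma$, where $\sigma$ is $i$ or an unproxied member of $\mathrm{conf}(i)$. There are at most $r+1$ such $\sigma$.

Call a row \emph{irregular} if $X_i$ and $X_j$ are attained by different innovations. On the other rows of the sets $D_s$, the ratio $X_j/X_i$ takes at most $r+1$ values. Every row of $D_{r+2}$ ends a chain of $r+2$ rows, along which this ratio strictly decreases by \eqref{eq:ratio}. The chain must therefore contain an irregular row.

Let $Q$ be the set of irregular non-pilot rows with $x,z\in H$ for which $(x,z)$ contains no mark of an $i$-clean pilot row. Every irregular row of a set $D_s$ belongs to $Q$. By \eqref{eq:nested}, each cell counted in $S_{r+2}$ meets $[x^t,z^t]$ for some $t\in Q$. Hence
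\begin{equation}\label{eq:few}
S_{r+2}\le2|Q|+(h/v)|\Omega(Q)|.
\end{equation}

Summing over pairs of distinct innovations shows that, on the event that a row is irregular, $(x,z)$ has density at most $C/v^4$ on $H^2$. A fixed set $\Omega\subset H$ contains no mark of an $i$-clean pilot row with probability at most $\exp(-2c_2h|\Omega|/v)$, for a constant $c_2>0$. Also, the union of $q$ intervals is at least as long as their average. Therefore
\begin{align*}
\EE\sum_{Q'\subseteq Q}e^{|Q'|+c_2h|\Omega(Q')|/v}
&\le1+\sum_{q\ge1}\binom nqe^q\Big(\frac C{v^4}\int_H\int_x^\infty e^{-c_2h(z-x)/(qv)}\,dz\,dx\Big)^q\\
&\le1+\sum_{q\ge1}\Big(\frac{e^2n}q\cdot\frac{Cq}{v^2h}\Big)^q
\le1+\sum_{q\ge1}(C/v)^q\le2
\end{align*}
for large $v$, where we used $n\le Cvh$. Keep the term $Q'=Q$ and apply Markov's inequality. With \eqref{eq:few}, this shows that $S_{r+2}\le C\log p$ is likely.

Finally, $k\ge C_0\log p$ and $k^{r+2}\Delta^{r+1}\ge C_0^{r+1}\log p$. For large $C_0$, the bound $S_{r+2}\le C\log p$ contradicts \eqref{eq:many}. The test is therefore likely to find a gap whenever $g\ge\Delta$, which completes the proof.
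\end{proof}

\begin{thebibliography}{99}

\bibitem[Baringhaus and Gr\"ubel(2026)]{BG}
Baringhaus, L. and Gr\"ubel, R. (2026). Pattern-based tests for two-dimensional copulas. arXiv:2605.13710.

\bibitem[Bodik and Thams(2026)]{BT}
Bodik, J. and Thams, N. (2026). Extreme proxies for causal identification: deconfounding with outliers. arXiv:2610.34002.

\bibitem[B\"ucher and Krali(2026)]{BK}
B\"ucher, A. and Krali, M. (2026). Causal and conditional tail coefficients: asymptotics, inference and graph recovery. arXiv:2611.18225.

\bibitem[Chen(1957)]{Chen}
Chen, K.-T. (1957). Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula. \emph{Annals of Mathematics} 65, 163--178.

\bibitem[Gissibl and Kl\"uppelberg(2018)]{GK}
Gissibl, N. and Kl\"uppelberg, C. (2018). Max-linear models on directed acyclic graphs. \emph{Bernoulli} 24, 2693--2720.

\bibitem[Gissibl et al.(2021)]{GKL}
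Gissibl, N., Kl\"uppelberg, C. and Lauritzen, S. (2021). Identifiability and estimation of recursive max-linear models. \emph{Scandinavian Journal of Statistics} 48, 188--211.

\bibitem[Gnecco et al.(2021)]{Gnecco}
Gnecco, N., Meinshausen, N., Peters, J. and Engelke, S. (2021). Causal discovery in heavy-tailed models. \emph{Annals of Statistics} 49, 1755--1778.

\bibitem[Heinrich and Kahn(2018)]{HK}
Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46, 2844--2870.

\bibitem[Krali et al.(2023)]{KDK}
Krali, M., Davison, A.~C. and Kl\"uppelberg, C. (2023). Heavy-tailed max-linear structural equation models in networks with hidden nodes. arXiv:2306.15356.

\bibitem[Lepski et al.(1999)]{LNS}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

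\bibitem[Li and Castro-Camilo(2026)]{LC}
Li, M. and Castro-Camilo, D. (2026). Causal discovery in multivariate extremes via tail asymmetry. arXiv:2604.21620. References are to the April 2026 version unless the revision is mentioned.

\bibitem[Pasche et al.(2023)]{Pasche}
Pasche, O.~C., Chavez-Demoulin, V. and Davison, A.~C. (2023). Causal modelling of heavy-tailed variables and confounders with application to river flow. \emph{Extremes} 26, 573--594.

\bibitem[Routh(2026)]{Routh}
Routh, V. (2026). Rate-based causal discovery for heavy-tailed models. arXiv:2610.15051.

\bibitem[Wu and Yang(2016)]{WY}
Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory} 62, 3702--3720.

\end{thebibliography}
\end{document}
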